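# Distribution-free comparison of quantile curves from i.i.d. samples: the sharp detection exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether two i.i.d. samples with a $d$-dimensional predictor share a conditional quantile curve. The level has to hold at every sample size, for all distributions whose common curve lies in a given Hölder ball of order $s$. Power is evaluated at alternatives whose curves and densities are sufficiently smooth, with densities positive at the quantile. We determine the optimal detection exponent for all $s$ and $d$. The critical smoothness is $s_1=(3+\sqrt{41})/16$ for $d=1$ and $s_d=\min\{d(d+3)/8,\,d\}$ for $d\ge2$. Above it, we construct a test with the same limiting power against Pitman alternatives as the asymptotically calibrated Kolmogorov-Smirnov test. Below it, no valid test detects Pitman alternatives. For $d\le4$ and $s_d<s<d$, all power against these alternatives is lost if the level is required conditionally on the predictors.

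AMS Subject Classification: 62G10, 62G08, 62C20

Keywords and Phrases: quantile regression, nonparametric analysis of covariance, finite sample inference, local alternatives, ancillarity

## 1 Introduction

Comparisons of therapies or of earnings usually have to be adjusted for covariates, and thereby become comparisons of regression curves. For conditional means there is a large nonparametric literature [see Hall and Hart (1990) or Neumeyer and Dette (2003)]. For conditional quantiles, Sun (2006) and Dette et al. (2011b) studied $L^2$-type statistics. Dette et al. (2011a) integrated the difference of two estimated curves and obtained a Kolmogorov-Smirnov test which detects alternatives of order $n^{-1/2}$. These tests are justified by limit theorems at a fixed smooth distribution.

A main attraction of quantiles is that they permit inference without such assumptions, because the signs of the errors are Bernoulli variables whatever the error distribution is. This fact gives finite sample confidence bands for monotone curves [Dümbgen and Johns (2004), Dümbgen and Lüthi (2022)] and confidence regions in parametric models [Chernozhukov et al. (2009)]. With no restriction on the curve and a continuous predictor, confidence intervals for a conditional median cannot shrink [Medarametla and Candès (2021)]. To our knowledge, the power that a finite sample guarantee costs in the i.i.d. model of Dette et al. (2011a) has not been determined.

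The present paper determines this cost. Under the null hypothesis we assume only that the common curve lies in a Hölder ball of order $s$ on $[0,1]^d$. Put

$$
\nu=\frac{d}{s\wedge1},\qquad \gamma_1=\frac{2s}{4s+d}\cdot\frac{\nu+5}{\nu+3},\qquad \gamma_2=\frac{s}{s+d},\qquad \gamma=\max\{\gamma_1,\gamma_2\}. \tag{1.1}
$$

At smooth alternatives with positive density [assumptions (A) and (B) below], the smallest detectable difference is $n^{-\min\{\gamma,1/2\}+o(1)}$. For $d\le5$ the term $o(1)$ is not needed. The exponent $\gamma$ increases in $s$ and equals $1/2$ at the following values $s_d$.

| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $s_d$ | $(3+\sqrt{41})/16\approx0.588$ | $5/4$ | $9/4$ | $7/2$ | $d$ |

For $s>s_d$ the guarantee costs no limiting local power. The subgraphs of a Hölder ball form a Donsker class only for $s>d$ [Dudley (1999)], so for $d\le4$ this remains true beyond the Donsker range.

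Section 2 constructs the test and Section 3 contains the main results. Section 4 shows that the gain for $d\le4$ is unavailable to tests which are valid for every fixed design. All proofs are in Section 5.

## 2 A corrected process built from quantile estimates

For $j=1,2$ let $(X_{ij},Y_{ij})_{i=1}^{n_j}$ be independent i.i.d. samples from distributions $P_j$ on $[0,1]^d\times\mathbb R$. Let $n=n_1+n_2$, assume $n_j/n\to a_j\in(0,1)$, and fix $p,\alpha\in(0,1)$. We call $q_j$ a quantile curve of $P_j$ if $P_j(Y\le q_j(X)\mid X)=p$ almost surely.

Distances in $\mathbb R^d$ refer to the maximum norm. Let $\underline s$ be the largest integer strictly below $s$. The Hölder norm $\|u\|_{C^s}$ is the largest supremum norm of the derivatives of order at most $\underline s$, plus the largest $(s-\underline s)$-Hölder constant of those of order $\underline s$. For given $s,M>0$ the hypothesis is

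$$
H_0:\quad P_1\text{ and }P_2\text{ have a common quantile curve }q\text{ with }\|q\|_{C^s}\le M. \tag{2.1}
$$

A test is *exact* if it rejects with probability at most $\alpha$ for every pair in $H_0$ and all sample sizes. Under $H_0$ no densities need exist.

If $d=1$ and $s\ge1$, we construct the test for the larger hypothesis with parameters $(3/4,2M)$. In the construction we may therefore assume $\nu>1$.

**The process.** From the first $\lceil n_j/\log n\rceil$ observations of sample $j$ we compute pilot estimates $\hat q_j$ of $q_j$, $\hat f_j$ of the density of $X$, and $\hat k_j$ of the density of $(X,Y-q_j(X))$. Let $\mathbb P_j$ be the empirical measure of the remaining $n_j'$ pairs $(X_{ij},E_{ij})$, where $E_{ij}=Y_{ij}-\hat q_j(X_{ij})$. Put

$$
\hat\omega=\hat f_1\hat f_2,\qquad w_j(x)=\hat\omega(x)/\hat k_j(x,0),\qquad 1_t(x)=1\{x\le t\},\quad t\in[0,1]^d .
$$

We use a one-step correction of the integrated difference considered by Dette et al. (2011a),

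$$
S_t=\int\hat\omega1_t(\hat q_1-\hat q_2)\,dx+\sum_{j=1}^2(-1)^j\,\mathbb P_j\big[w_j1_t(1\{e\le0\}-p)\big].
$$

Define $u_j=q_j-\hat q_j$, $\xi_{ij}=1\{Y_{ij}\le q_j(X_{ij})\}-p$, $I_u(x,e)=1\{e\le u(x)\}-1\{e\le0\}$, and

$$
Z_t=\sum_{j=1}^2\frac{(-1)^j}{n_j'}\sum_i(w_j1_t)(X_{ij})\,\xi_{ij},\qquad T_j(u,t)=\mathbb P_j[w_j1_tI_u]-\int\hat\omega1_tu\,dx .
$$

Then

$$
S_t=\int\hat\omega1_t(q_1-q_2)\,dx+Z_t+T_1(u_1,t)-T_2(u_2,t). \tag{2.2}
$$

Given the pilot data and the predictors, the $\xi_{ij}$ are independent centered Bernoulli variables. The conditional $(1-\alpha+1/\log n)$-quantile $c_n$ of $\sup_t|Z_t|$ is therefore known. The difficulty is to control $T_j$ without assumptions on $P_j$. We do this by counting pairs of observations in small boxes near the fitted curve.

**The checks.** There is a constant $C_0=C_0(s,d)\ge1$ such that on every cube $Q\subset[0,1]^d$ of side $\ell$,

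$$
|u(x)-u(x')|\le C_0\Big(\sup_Q|u|+\|u\|_{C^s}\ell^s\Big)\big(\|x-x'\|/\ell\big)^{s\wedge1}. \tag{2.3}
$$

This is immediate for $s\le1$. For $s>1$, subtract a Taylor polynomial and use the equivalence of norms on polynomials of fixed degree. Fix an integer $m_0$ with $C_02^{-m_0(s\wedge1)}\le1/4$.

Let $K\ge2$ be a tuning constant and set

$$
R=n^{-2s/(4s+d)},\qquad A=M+K,\qquad A'=\lceil2^sA\rceil .
$$

The pilot estimates are *admissible* if, for $j=1,2$:

- $\|\hat q_j\|_{C^s}\le K$ and $K^{-1}\le\hat f_j\le K$;
- on the strip $|e|\le A'(\log n)^{-s}$, the function $\hat k_j$ takes values in $[K^{-1},K]$ and is $K$-Lipschitz in $e$.

For each dyadic $\ell\in[R^{1/s},1/\log n]$ write $r=\ell^s$ and $m_\ell=\lceil\frac2{\nu+3}\log_2(1/r)\rceil$. We define families of disjoint sets $B$, with fitted masses $\hat\mu_j(B)$, a size $b$ and a tolerance $\tau$.

- The family $\mathcal B_\ell$ consists of the sets $Q_-=Q\times(-\infty,0]$ and $Q_+=Q\times(0,\infty)$, where $Q$ is a dyadic cube of side $2^{-m_0}\ell$. Their fitted masses are $p\int_Qw_j\hat f_j$ and $(1-p)\int_Qw_j\hat f_j$. We put $b=|Q|$ and $\tau=R^2$.
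- For $0\le m\le m_\ell$, the family $\mathcal B_{\ell,m}$ is the partition of $[0,1]^d\times(-A'r,A'r]$ into boxes $Q\times(i2^{-m}r,(i+1)2^{-m}r]$, where $Q$ is dyadic of side $2^{-m_0-\lceil m/(s\wedge1)\rceil}\ell$. We put $\hat\mu_j(B)=\int_Bw_j\hat k_j$, $b=|B|$ and
$$
\tau=R^2\,2^{m(\nu+1)/2}(m_\ell-m+1).
$$

With $\zeta_i(B)=w_j(X_{ij})1_B(X_{ij},E_{ij})-\hat\mu_j(B)$, sample $j$ *passes the checks* if, for each of these families $\mathcal B$,

$$
\hat D(\mathcal B)=\frac1{b\,n_j'(n_j'-1)}\sum_{i\ne i'}\sum_{B\in\mathcal B}\zeta_i(B)\zeta_{i'}(B)\le\Lambda\tau .
$$

**The test.** Let $\mathcal U=\{u:\|u\|_{C^s}\le A,\ \|u\|_2\le R\log n\}$ and

$$
B_j=\min\Big\{C_1n^{-\gamma_1}+R^{1/4}n^{-1/2},\ \sup_{u\in\mathcal U,\,t}|T_j(u,t)|\Big\}. \tag{2.4}
$$

We reject $H_0$ if $n\ge n_0$, the pilot estimates are admissible, both samples pass the checks, and

$$
\sup_t|S_t|>c_n+B_1+B_2. \tag{2.5}
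$$

The constants $\Lambda$, $C_1$ and $n_0$ are those of Lemma 3.1.

**Remark 2.1** The statistics $\hat D$ are the usual collision statistics of $L^2$ testing [Goldreich and Ron (2000)], and $R$ is Ingster's testing rate [Ingster and Suslina (2003)]. Lee and Barber (2021) use coinciding predictor values for distribution-free inference on conditional means. The second entry in (2.4) inverts a sign test over a localized nuisance set, in the spirit of Berger and Boos (1994). It is needed only for $d\ge6$.

## 3 Level and local power

Our first result controls the remainder in (2.2) for an arbitrary distribution.

**Lemma 3.1** *Let $\nu>1$. There are constants $\Lambda\ge A'$, $C_1$ and $n_0$, depending only on $K,s,M,d,p,\alpha$ and the sequence of sample sizes, with the following property. Let $n\ge n_0$, let $P_j$ have a quantile curve with $\|q_j\|_{C^s}\le M$, and condition on pilot data giving admissible estimates. Then at least one of the following holds.*

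*(a) Sample $j$ passes the checks with probability at most $\alpha$.*

*(b) We have $u_j\in\mathcal U$, and $\sup_t|T_j(u_j,t)|\le C_1n^{-\gamma_1}+R^{1/4}n^{-1/2}$ with probability at least $1-1/(2\log n)$.*

Power is studied under the alternatives

$$
Y_{ij}=q_j(X_{ij})+\varepsilon_{ij},\qquad q_1=q_0,\qquad q_2=q_0+\Delta_ng, \tag{3.1}
$$

where $\Delta_n\ge0$ is a bounded sequence. The following assumptions concern these alternatives only.

(A) We have $\|q_0\|_{C^s}<M$, the function $g$ is bounded, and $P(\varepsilon_{ij}\le0\mid X_{ij})=p$. The pair $(X_{ij},\varepsilon_{ij})$ has a bounded density $k_j(x,e)$ not depending on $n$. This density is Lipschitz in $e$ uniformly in $x$, and bounded away from zero on $[0,1]^d\times[-e_0,e_0]$ for some $e_0>0$. The density $f_j$ of $X_{ij}$ is bounded.

(B) On bounded sets, $q_0,g,f_j$ and $k_j$ are Hölder of a given order $\beta>\max\{1,2s(d+1)/d\}$.

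We use pilot estimates which, under (A) and (B), satisfy

$$
\begin{aligned}
&\|\hat q_j-q_j\|_\infty+\|\hat f_j-f_j\|_\infty+\sup_{x,\,|e|\le1}|\hat k_j-k_j|=o_P(R),\\
&\|\hat q_j\|_{C^s}+\operatorname{Lip}(\hat k_j)=O_P(1),
\end{aligned} \tag{3.2}
$$

where $\operatorname{Lip}$ is the Lipschitz constant in $e\in[-1,1]$.

Such estimates are standard. Boundary-corrected kernel estimates of $f_j$, of the density of $(X,Y)$ and of $f_j(x)P_j(Y\le y\mid X=x)$ converge uniformly on bounded sets at the rate $(\log^2n/n)^{\beta/(2\beta+d+1)}=o(R/\log n)$. Inversion and substitution give the same rate for $q_j$ and $k_j$. Finally, replace these two estimates by functions within uniform distance $R/\log n$ whose Hölder norm, respectively Lipschitz constant, is within one of the smallest possible. With probability tending to one the true functions are competitors, which gives the second line of (3.2).

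Let $\mathbb G$ be the continuous centered Gaussian process with covariance

$$
E[\mathbb G_t\mathbb G_{t'}]=p(1-p)\int1_t1_{t'}f_1^2f_2^2\sum_{j=1}^2\frac{f_j(x)}{a_jk_j(x,0)^2}\,dx,
$$

and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_t|\mathbb G_t|$.

**Theorem 3.2** *Let $L_n\to\infty$ be arbitrary. There is a sequence $K=K_n\to\infty$, not depending on the distributions, for which the test (2.5) has the following properties.*

*(a) It is exact.*

*(b) If (A) and (B) hold, $s>s_d$ and $\Delta_n=n^{-1/2}$, its power converges to*

$$
P\Big(\sup_t\Big|\mathbb G_t+\int1_t\,gf_1f_2\,dx\Big|>c_\alpha\Big).
$$

*(c) If (A) and (B) hold, $s\le s_d$, $g\not\equiv0$ and $\Delta_n\ge L_nn^{-\gamma}$, its power converges to one. In the case $s=d\ge6$ we require $\Delta_n\ge L_nn^{-1/2}\log n$ instead.*

For $d=1$, the limit in (b) is the local power of the Kolmogorov-Smirnov test of Dette et al. (2011a), with Nadaraya-Watson weights and its true asymptotic critical value [see their Theorem 3.2 and Remark 3.4]. The next theorem shows that neither the threshold nor the exponent can be improved, even by a test designed for one particular alternative.

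**Theorem 3.3** *Assume (A) and one of the following conditions:*

*(i) $\Delta_n=o(n^{-1/2})$;*

*(ii) $\Delta_n=O(n^{-\gamma-\eta})$ for some $\eta>0$;*

*(iii) $\gamma_1>\gamma_2$ and $\Delta_n=o(n^{-\gamma})$.*

*Then the power of any sequence of tests $\varphi_n$ against (3.1) is at most $\sup_{H_0}E\varphi_n+o(1)$. In particular, if $s<s_d$, no exact test has limiting power above $\alpha$ against alternatives of order $n^{-1/2}$.*

**Remark 3.4** We have $\gamma_1>\gamma_2$ if and only if $s<d(d+7)/(2d+2)$. The two theorems therefore give the exact order $n^{-\min\{\gamma,1/2\}}$, except when $d\ge6$ and $d(d+7)/(2d+2)\le s\le d$. In that range they give the exponent only. The power statements of Theorem 3.2 use (B), and we make no such claim for alternatives that are merely $s$-smooth. The constants have not been optimized for practical use.

**Remark 3.5** The exponent $\gamma_1$ has a simple interpretation. The signs confine the curve to a strip of height about $R$. Resolving it to accuracy $\delta$ takes $N=R^{-d/s}(R/\delta)^{\nu+1}$ boxes, and on these boxes pair counts detect a squared $L^2$-distance $\sqrt N/n$. Moving mass $\delta$ across the curve within a layer of thickness $\delta$ produces a squared distance of order $\delta$. The two quantities agree at $\delta=R^{(\nu+5)/(\nu+3)}=n^{-\gamma_1}$.

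## 4 Conditioning on the design

Finite sample procedures in regression are usually valid given the predictors. Call a test *conditionally exact* if it has level $\alpha$ for every fixed design $(x_{ij})$ and all independent responses with $P(Y_{ij}\le q(x_{ij}))=p$ for some $q$ with $\|q\|_{C^s}\le M$.

**Proposition 4.1** *Assume (A), $s<d$ and $\Delta_n=O(n^{-1/2})$. Then every conditionally exact test has power at most $\alpha+o(1)$ against (3.1).*

Suppose that $d\le4$, $s_d<s<d$, and (A) and (B) hold. Then an exact test retains the full local power in Theorem 3.2(b), while conditionally exact tests have none. This is so even when the design densities are known, in which case the predictors are ancillary. Related ancillarity phenomena in estimation were found by Brown (1990) and Robins and Ritov (1997).

## 5 Appendix: Proofs

### 5.1 Proof of Lemma 3.1

We drop the index $j$. Constants $C$ depend only on the quantities listed in the lemma. Let $P$ be the law of $(X,E)$, and put

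$$
\mu=wP,\qquad \sigma=\mu-\hat\mu,\qquad D(\mathcal B)=b^{-1}\sum_{B\in\mathcal B}\sigma(B)^2 .
$$

Admissibility gives $\|u\|_{C^s}\le A$ and $\hat\mu(B)\le Cb$. For the boxes it also gives $\hat\mu(B)\ge b/C$.

**Step 1: the checks detect a large value of $D$.** The statistic $\hat D$ is unbiased for $D$. The covariance matrix of $(w1_B)_{B\in\mathcal B}$ is dominated by $\|w\|_\infty\operatorname{diag}(\mu(B))$. The Hoeffding decomposition therefore gives

$$
\operatorname{Var}\hat D\le\frac{4\|w\|_\infty D\max_B\mu(B)}{n'b}+\frac{2\|w\|_\infty^2\sum_B\mu(B)^2}{n'(n'-1)b^2}. \tag{5.1}
$$

Let $N=\#\mathcal B$. Since $\max_B\mu(B)\le Cb+\sqrt{bD}$ and $\sum_B\mu(B)^2\le CNb^2+2bD$,

$$
\frac{\operatorname{Var}\hat D}{D^2}\le C\Big\{\frac1{nD}+\frac1{(n^2bD)^{1/2}}+\frac N{(nD)^2}+\frac1{n^2bD}\Big\}. \tag{5.2}
$$

For $\mathcal B_\ell$ we have $N\asymp\ell^{-d}$ and $b\asymp\ell^d$. For $\mathcal B_{\ell,m}$ we have $N\asymp A'\ell^{-d}2^{m(\nu+1)}$ and $b\asymp\ell^dr2^{-m(\nu+1)}$. Moreover, $n^2R^4=R^{-d/s}\ge\ell^{-d}$ and $r2^{-m_\ell(\nu+1)/2}\ge r^2/C\ge R^2/C$. It follows that

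$$
n\tau\ge1,\qquad n^2b\tau\ge1/C,\qquad \sum_{\mathcal B}\frac N{(n\tau)^2}\le C_2A', \tag{5.3}
$$

where the sum runs over all families and $C_2$ depends only on $s,d$.

If $D>2\Lambda\tau$ for some family, then (5.2), (5.3) and Chebyshev's inequality give $P(\hat D\le\Lambda\tau)\le C\Lambda^{-1/2}$. Choose $\Lambda\ge A'$ so that this is at most $\alpha$. Then (a) holds. It remains to prove (b) when $D\le2\Lambda\tau$ for all families.

**Step 2: localization of $u$.** Call a dyadic cube of side $\ell$ *large* if the supremum of $|u|$ on it exceeds $Ar$. By (2.3) and the choice of $m_0$, a large cube contains a dyadic cube $Q$ of side $2^{-m_0}\ell$ on which either $u\ge r$ throughout or $u\le-r$ throughout.

In the first case let $B=Q\times(0,r]$. Since $P(E\le u(X)\mid X)=p$,

$$
\mu(B)\le p\mu(Q_+)-(1-p)\mu(Q_-)=p\sigma(Q_+)-(1-p)\sigma(Q_-).
$$

In the second case the same bound holds for $B=Q\times(-r,0]$, with the sign of the right-hand side reversed. In both cases

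$$
r|Q|/C\le\hat\mu(B)\le|\sigma(B)|+|\sigma(Q_+)|+|\sigma(Q_-)|.
$$

Square this inequality, divide by $|Q|$ and sum over the large cubes of side $\ell$. As $r(m_\ell+1)\le C$, their total volume is at most

$$
Cr^{-2}\{rD(\mathcal B_{\ell,0})+D(\mathcal B_\ell)\}\le CR^2/r^2 .
$$

At the coarsest scale, where $\ell\asymp1/\log n$, this bound is smaller than $\ell^d$ for $n\ge n_0$. No cube of that scale is therefore large.

Partition $[0,1]^d$ into the maximal large cubes within our range of scales and the remaining cubes of the finest scale. Let $\Omega_\ell$ be the union of the cubes of side $\ell$ in this partition. None of these cubes has a large parent, and $r\le2^sR$ at the finest scale. Hence

$$
|u|\le A'r\ \text{ on }\Omega_\ell,\qquad |\Omega_\ell|\le CR^2/r^2. \tag{5.4}
$$

It follows that $\|u\|_2^2\le CR^2\log n$, so $u\in\mathcal U$ for $n\ge n_0$.

**Step 3: the bias.** Fix $t$ and $\ell$, and put $G=1_{\Omega_\ell}1_tI_u$. This function takes values in $\{0,\pm1\}$ and vanishes outside $\Omega_\ell\times(-A'r,A'r]$. Let $\mathcal E_m$ be the union of the boxes of $\mathcal B_{\ell,m}$ on which $G$ is not constant.

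By (2.3) and (5.4), $u$ oscillates by at most $C2^{-m}r$ over the base of a box above $\Omega_\ell$. Thus $I_u$ is nonconstant on at most $C$ boxes over each such base. Within each cube of $\Omega_\ell$, the function $1_t$ is nonconstant on a fraction at most $d2^{-m}$ of the bases. Consequently

$$
|\mathcal E_m|\le C|\Omega_\ell|\,r2^{-m}\le CR^2r^{-1}2^{-m}.
$$

Let $G_m=G1_{\mathcal E_m^c}$ and $G_{-1}=0$. The partitions are nested. Hence $G_m-G_{m-1}$ is bounded by one, is constant on the boxes of $\mathcal B_{\ell,m}$, and vanishes outside $\mathcal E_{m-1}$. For $m=0$ it vanishes outside $\Omega_\ell\times(-A'r,A'r]$. By the Cauchy-Schwarz inequality,

$$
\begin{aligned}
|\sigma(G_m-G_{m-1})|+|\sigma(\mathcal E_m)|&\le C\{R^2r^{-1}2^{-m}D(\mathcal B_{\ell,m})\}^{1/2}\\
&\le CR^2r^{-1/2}2^{m(\nu-1)/4}(m_\ell-m+1)^{1/2}.
\end{aligned}
$$

Since $\mu$ and $\hat\mu$ are nonnegative, we also have

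$$
|\sigma(G-G_{m_\ell})|\le|\sigma(\mathcal E_{m_\ell})|+2\hat\mu(\mathcal E_{m_\ell}).
$$

Because $\nu>1$, the sum over $m$ is bounded by a constant times its last term. Using $2^{m_\ell}\asymp r^{-2/(\nu+3)}$, we obtain

$$
|\sigma(G)|\le CR^2\{r^{-1/2}2^{m_\ell(\nu-1)/4}+r^{-1}2^{-m_\ell}\}\le CR^2r^{-(\nu+1)/(\nu+3)}.
$$

Summing this geometric series over $\ell$ gives

$$
\sup_t|\sigma(1_tI_u)|\le CR^{(\nu+5)/(\nu+3)}=Cn^{-\gamma_1}.
$$

The Lipschitz property of $\hat k$ gives $|\hat\mu(1_tI_u)-\int\hat\omega1_tu|\le C\|u\|_2^2\le Cn^{-\gamma_1}$. Together these bounds show that $\sup_t|E\,T(u,t)|\le C_1n^{-\gamma_1}$.

**Step 4: the fluctuation.** By (5.4) and the Cauchy-Schwarz inequality for $\mathcal B_{\ell,0}$,

$$
\mu(|I_u|)\le C\sum_\ell\{R^2/r+R^2r^{-1/2}(m_\ell+1)^{1/2}\}\le CR .
$$

The functions $w1_tI_u$, $t\in[0,1]^d$, form a VC class with envelope $w|I_u|$. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical process of such a class by a constant times the $L^2$-norm of its envelope. Hence

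$$
E\sup_t|(\mathbb P-P)[w1_tI_u]|\le C(R/n)^{1/2}.
$$

By Markov's inequality, the supremum exceeds $R^{1/4}n^{-1/2}$ with probability at most $CR^{1/4}$. This is at most $1/(2\log n)$ for $n\ge n_0$, which proves (b). We also take $n_0$ so large that $1/\log n_0<\alpha$. □

### 5.2 Proof of Theorem 3.2

(a) Fix a pair in $H_0$ and condition on admissible pilot estimates. If Lemma 3.1(a) holds for one sample, the rejection probability is at most $\alpha$. Otherwise $\sup_t|T_j(u_j,t)|\le B_j$ for both $j$, except with probability $1/\log n$. On this event, (2.2) shows that rejection implies $\sup_t|Z_t|>c_n$, which has probability at most $\alpha-1/\log n$.

(b), (c) Let $K_n\to\infty$ so slowly that $A'(\log n)^{-s}\to0$, that eventually $n\ge n_0$, and that all constants depending on $K$ are eventually at most $\min\{L_n^{1/2},\log n\}$. We write $C'$ for constants which depend on the alternative but not on $K$. By (3.2), with probability tending to one the pilot estimates are admissible and have errors at most $R$. We condition on such pilot data.

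*The checks are passed.* The density of $(X,E)$ is $k_j(x,e-u_j(x))$. Hence $|\sigma(B)|\le C'Rb$ and $\mu(B)\le C'b$ for all sets $B$, and $D\le C'R^2\le\Lambda\tau/2$ for large $n$. By (5.1), $\operatorname{Var}\hat D\le C'(R^2/n+N/n^2)$. There are $O(\log^2n)$ families. By (5.3), the probability that some check fails is at most

$$
C'\Lambda^{-2}\{\log^2n/(nR^2)+A'\},
$$

which tends to zero because $\Lambda\ge A'\ge K_n$.

*The process.* Since $\|u_j\|_\infty\le R$, assumption (A) and the maximal inequality of Step 4 give

$$
\sup_t|T_j(u_j,t)|=O_P\big(R^2+(R/n)^{1/2}\big),\qquad R^2\log^2n=o(n^{-\gamma}). \tag{5.5}
$$

The same inequality allows us to replace $w_j$ in $Z$ by its uniform limit $f_1f_2/k_j(\cdot,0)$, with error $o_P(n^{-1/2})$. The central limit theorem for VC classes gives $\sqrt nZ\Rightarrow\mathbb G$. This convergence also holds conditionally on the predictors, in probability [van der Vaart and Wellner (1996), Theorem 2.11.1]. Hence $\sqrt nc_n\to c_\alpha$ in probability.

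*The correction terms.* If $\gamma_1\ge\gamma_2$, we use the first entry of (2.4). Suppose that $\gamma_2>\gamma_1$, so that $n^{-\gamma_2}<R$. Uniformly over $u\in\mathcal U$ and $t$,

$$
|E\,T_j(u,t)|\le C'(R\|u\|_1+\|u\|_2^2)\le C'R^2\log^2n .
$$

For each dyadic $\epsilon\in[n^{-\gamma_2},R\log n]$ take a uniform $\epsilon$-net of $\mathcal U\times[0,1]^d$ of log-cardinality at most $C\epsilon^{-d/s}$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. We chain the functions $w_j1_tI_u$ along these nets. The functions at the coarsest level, the links, and the envelopes of the errors at the finest level are bounded by $C'$. Their $L^1(P)$-norms are at most $C'\epsilon$, for the corresponding $\epsilon$. Since $\epsilon^{-d/s}/n\le\epsilon$, Bernstein's inequality gives

$$
E\sup_{u,t}|(\mathbb P_j-P)[w_j1_tI_u]|\le CC'\Big\{n^{-\gamma_2}+\sum_\epsilon(\epsilon^{1-d/s}/n)^{1/2}\Big\}.
$$

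The expression in braces is $O(n^{-\gamma_2})$ if $s<d$, is $O(n^{-1/2}\log n)$ if $s=d$, and is $O(n^{-1/2-c})$ for some $c>0$ if $s>d$.

Thus $B_j=o_P(n^{-1/2})$ in case (b), and the assertion follows from (2.2), (5.5) and the symmetry of $\mathbb G$. In case (c), the supremum of the first term of (2.2) is $\Delta_n\{\sup_t|\int1_tgf_1f_2|+o_P(1)\}$, where the constant is positive. All other terms of (2.2), and the right-hand side of (2.5), are $o_P(\Delta_n)$. □

### 5.3 Proof of Theorem 3.3

Let $\phi_j(y|x)$ and $F_j(y|x)$ be the conditional density and distribution function of $Y$ under (3.1). In case (i), rescale $\phi_2(\cdot|x)$ below and above $q_0(x)$ to have masses $p$ and $1-p$. This gives a null distribution at squared Hellinger distance $O(\Delta_n^2)=o(1/n)$, and the claim follows.

In the other cases we construct a prior on $H_0$ whose mixture has $\chi^2$-distance $o(1)$ from the alternative. The curve and the density are perturbed with common random signs, a device used for semiparametric functionals by Robins et al. (2009). Here the density is perturbed in a thin layer around a random surface, whose height and slope hide the layer from pair counts. Detection of excess points near an unknown Hölder curve was studied by Arias-Castro et al. (2006).

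**Step 1: the scales.** In case (ii) put $\delta=n^{-\gamma-\eta/2}$. In case (iii) put $\delta=n^{-\gamma}\max\{(n^\gamma\Delta_n)^{1/2},1/\log n\}$. Let $\rho=\delta^{(\nu+3)/(\nu+5)}$. For a small constant $\epsilon>0$ define $h<H$ by $\epsilon h^s=\delta$ and $\epsilon H^s=\rho$. Finally, set

$$
\vartheta=nh^d\delta,\qquad \kappa=s+d(s-1)_+ .
$$

Then $\Delta_n+\rho^2=o(\delta)$. Since $d+\kappa=s(\nu+1)$,

$$
h^{-d}\vartheta^2(h/H)^\kappa\asymp n^2H^d\rho^4\asymp n^2\delta^{2/\gamma_1}\to0. \tag{5.6}
$$

Both $H$ and $\vartheta\asymp n\delta^{1/\gamma_2}$ are $O(n^{-c})$ for some $c>0$, while $H/h$ grows at most polynomially. We can therefore fix an integer $J$, not depending on $\epsilon$, such that

$$
(H/h)^{d/J}\max\{\vartheta^2,H^d\}\to0. \tag{5.7}
$$

Put $\ell_i=H(h/H)^{(i-1)/J}$ for $1\le i\le J+1$.

**Step 2: the prior.** Let $\theta$ be smooth, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. Let $\psi$ be smooth and supported in $[-1,1]^d$, with $\sum_{k\in\mathbb Z^d}\psi(x-k)^2=1$. Take independent vectors $(v_{ik},z_{ik})$, uniform on $[-1,1]^{1+d}$, and independent uniform signs $\lambda_k$. Define

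$$
V_i(x)=\epsilon\ell_i^s\sum_k\{v_{ik}+z_{ik}^T(x/\ell_i-k)\}\,\theta(x/\ell_i-k),\qquad V=\sum_{i=1}^JV_i,
$$

$$
U(x)=\sum_k\lambda_k\psi(x/h-k),\qquad q=q_0+V+\delta U .
$$

For small $\epsilon$ we have $\|q\|_{C^s}\le M$ surely. Moreover, $|q-q_0|\le C\rho$, $Eq=q_0$, $EU^2=1$ and $|U|\le2^d$. Let

$$
m_j(x)=E\,F_j(q(x)|x)-p,\qquad b_j(x)=F_j(q(x)|x)-p-m_j(x)U(x)^2 .
$$

By (A), $|m_j|\le C(\Delta_n+\rho^2)=o(\delta)$ and $|b_j|\le C\rho$. By construction, $Eb_j(x)=0$.

Choose a smooth compactly supported function $\chi$ with $\chi(t)=t$ for $|t|\le2^d$ and $\int t^i\chi(t)\,dt=0$ for $0\le i\le d$. Choose a smooth odd function $\zeta$, supported in $\{e_0/4\le|t|\le e_0/2\}$, with $\int_{-\infty}^0\zeta=1$. Set

$$
\tilde\phi_j(y|x)=\phi_j(y|x)-\frac{m_j(x)U(x)}\delta\,\chi'\Big(\frac{y-q_0(x)-V(x)}\delta\Big)-b_j(x)\zeta(y-q_0(x)). \tag{5.8}
$$

Both perturbations integrate to zero in $y$, tend to zero uniformly, and are supported where $\phi_j$ is bounded below. Hence $\tilde\phi_j$ is a conditional density for large $n$. Its mass below $q(x)$ is

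$$
F_j(q(x)|x)-m_jU\chi(U)-b_j=p .
$$

The pair with densities $f_j\tilde\phi_j$ therefore belongs to $H_0$.

Let a star denote an independent copy from the prior. The second moment of the likelihood ratio of the mixture to the alternative is

$$
E\prod_j(1+\Gamma_j)^{n_j}\le E\exp\Big(\sum_jn_j\Gamma_j\Big),\qquad \Gamma_j=\iint(\tilde\phi_j-\phi_j)(\tilde\phi_j^*-\phi_j)\frac{f_j}{\phi_j}\,dx\,dy .
$$

The $\chi'$-terms are supported in $|y-q_0(x)|\le C\rho$, where the $\zeta$-terms vanish. Thus $\Gamma_j=\Gamma_j^\chi+\Gamma_j^\zeta$, without cross terms. By Hölder's inequality it suffices to show that $E\exp(4n_j\Gamma)\le1+o(1)$ for each of these four terms. We drop the index $j$ on the functions.

**Step 3: the term $\Gamma^\zeta$.** We have $\Gamma^\zeta=\int bb^*W\,dx$ for a bounded deterministic function $W$. Split the integral over a grid of cubes of side $H$. Each piece is centered and bounded by $CH^d\rho^2$. Pieces whose grid indices are congruent modulo 8 are independent. Hölder's inequality over the $8^d$ classes, Hoeffding's lemma and (5.6) give

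$$
E\exp(4n_j\Gamma^\zeta)\le\exp(Cn^2H^d\rho^4)\to1 .
$$

**Step 4: overlap of two layers.** Condition on the starred copy. Let $Q_k=[0,1]^d\cap h(k+[-1,1]^d)$, and for $x\in Q_k$ define

$$
\begin{aligned}
g_k(x,y)&=\frac{m(x)}\delta\,\psi(x/h-k)\,\chi'\Big(\frac{y-q_0(x)-V(x)}\delta\Big),\\
G_k(x,y)&=\frac{m(x)U^*(x)}\delta\,\chi'\Big(\frac{y-q_0(x)-V^*(x)}\delta\Big)\frac{f(x)}{\phi(y|x)} .
\end{aligned}
$$

Both functions are set to zero for $x\notin Q_k$, and both have squared $L^2$-norm at most $Ch^d\delta$. We have $\Gamma^\chi=\sum_k\lambda_k\langle g_k,G_k\rangle$. Averaging over the signs gives

$$
E_\lambda\exp(4n_j\Gamma^\chi)\le\exp\Big(\sum_kA_k\Big),\qquad A_k=8n^2\langle g_k,G_k\rangle^2 .
$$

We claim that

$$
A_k^{(i)}:=E[A_k\mid V_1,\dots,V_i]\le C\vartheta^2(h/\ell_{i+1})^\kappa,\qquad0\le i\le J. \tag{5.9}
$$

For $i=J$ this is the Cauchy-Schwarz inequality. For $i<J$ put $\ell=\ell_{i+1}$. One of the functions $\theta(\cdot/\ell-k')$ equals one on $Q_k$. Condition on all coefficients of $V$ except $(v_{i+1,k'},z_{i+1,k'})$. Then

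$$
g_k(x,y)=g^\circ\big(x,\,y-v-z^T(x-\ell k')\big),
$$

where $g^\circ$ is fixed, and $v$ and $z$ are independent and uniform on $\epsilon\ell^s[-1,1]$ and $\epsilon\ell^{s-1}[-1,1]^d$.

Write $T(v,z)=\langle g_k,G_k\rangle$ and let $\mathcal F$ be the Fourier transform in $y$. The vanishing moments of $\chi$ imply

$$
|\mathcal Fg^\circ(x,\xi)|^2\le C\delta^2\min\{1,|\delta\xi|^d\}.
$$

Plancherel's identity in $v$ gives

$$
\int_{\mathbb R}T^2\,dv=\frac1{2\pi}\int\Big|\int_{Q_k}\mathcal Fg^\circ(x,\xi)\,\overline{\mathcal FG_k(x,\xi)}\,e^{-\mathrm i\xi z^Tx}\,dx\Big|^2d\xi .
$$

By the Cauchy-Schwarz inequality in $x$, this is at most $Ch^d\delta^2\|G_k\|_2^2$ for every $z$. Dividing by the length of the range of $v$, we get

$$
ET^2\le C(h^d\delta)^2(h/\ell)^s .
$$

Alternatively, we may also integrate over $z\in\mathbb R^d$ and apply Plancherel's identity again. This is the classical smoothing estimate for the Radon transform [see Natterer (1986)], and it gives

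$$
\iint T^2\,dv\,dz=(2\pi)^{d-1}\iint|\xi|^{-d}|\mathcal Fg^\circ|^2|\mathcal FG_k|^2\,dx\,d\xi\le C\delta^{d+2}\|G_k\|_2^2 .
$$

Dividing by the volume of the range of $(v,z)$, we get

$$
ET^2\le C(h^d\delta)^2(h/\ell)^{s+d(s-1)} .
$$

The smaller of the two bounds yields (5.9).

**Step 5: the exponential moment.** Fix $1\le i\le J$, and group the indices $k$ according to the grid cube of side $\ell_i$ which contains $hk$. By (5.9) and (5.6), the sum of $A_k^{(i)}$ over one group is at most

$$
\begin{aligned}
C\vartheta^2(\ell_i/h)^d(h/\ell_{i+1})^\kappa&\le C(H/h)^{d/J}\vartheta^2\max\{1,(H/h)^{d-\kappa}\}\\
&\le C(H/h)^{d/J}\max\{\vartheta^2,H^d\}.
\end{aligned}
$$

This tends to zero by (5.7).

The variable $A_k^{(i)}$ depends on $V_i$ only through its restriction to $Q_k$. Given $V_1,\dots,V_{i-1}$, groups whose indices are congruent modulo 10 are therefore independent. Apply Hölder's inequality over the $10^d$ classes, and use $e^x\le1+2x$ on $[0,1]$. For $0\le t\le2^J$ and large $n$ we obtain

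$$
E\Big[\exp\Big(t\sum_kA_k^{(i)}\Big)\,\Big|\,V_1,\dots,V_{i-1}\Big]\le\exp\Big(2t\sum_kA_k^{(i-1)}\Big).
$$

Iterating from $i=J$ down to $i=1$, and using (5.9) and (5.6), gives

$$
E\exp\Big(\sum_kA_k\Big)\le\exp\Big(2^J\sum_kA_k^{(0)}\Big)\le\exp\big(Ch^{-d}\vartheta^2(h/H)^\kappa\big)\to1,
$$

uniformly in the starred copy. The total variation distance between the null mixture and the alternative thus tends to zero. □

### 5.4 Proof of Proposition 4.1

Number the observations $1,\dots,n$ and condition on the design. Let $P_i$ be the law of $Y_i$ under (3.1), and let $y_i$ be its $p$-quantile. Take $\delta=Cn^{-1/2}>\Delta_n\|g\|_\infty$, put $W_i=(q_0(x_i)-\delta,q_0(x_i)+\delta]$, and let $c=\min\{p,1-p\}$. Define $h$ by $\epsilon h^s=\delta$.

Independently for each $i$, draw a mark $T_i\sim\text{Bernoulli}(P_i(W_i)/c)$ and a point $Z_i\sim P_i(\cdot\mid W_i)$. Set $B_i=1\{Z_i\le y_i\}$. A marked index is *isolated* if no other marked index has its design point within distance $2h$. Let $\psi$ be smooth and supported in $[-1,1]^d$, with $0\le\psi\le1=\psi(0)$. Put

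$$
q=q_0+\delta\sum_{i\text{ isolated}}(2B_i-1)\,\psi\big((\cdot-x_i)/h\big),\qquad\tilde B_i=1\{Z_i\le q(x_i)\}.
$$

For small $\epsilon$ we have $\|q\|_{C^s}\le M$. Also $|q-q_0|\le\delta$, and $\tilde B_i=B_i$ for isolated $i$.

Given these variables, generate independent responses as follows. With probability $cT_i$, let $Y_i=Z_i$. With probability $p-cT_i\tilde B_i$, draw $Y_i$ from $P_i$ conditioned to lie below $W_i$. Otherwise draw it from $P_i$ conditioned to lie above $W_i$. Then $P(Y_i\le q(x_i))=p$, so we have a mixture of fixed design null distributions. With $B_i$ in place of $\tilde B_i$, the mixture would be exactly $\bigotimes_iP_i$.

Let $O$ record the indices and values of the responses which fall in their windows. It has the same law under both mixtures. Given $O$, the two laws differ only in whether each remaining response lies below or above its window. Given also the latent variables, the probability of lying below is $\tilde\pi_i=(p-cT_i\tilde B_i)/(1-cT_i)$. Define $\pi_i$ in the same way with $B_i$, and let $\bar\pi_i=E[\pi_i\mid O]=p+O(\delta)$. Parseval's identity shows that the conditional $\chi^2$-distance equals

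$$
\sum_{S\ne\emptyset}\frac{\big(E[\prod_{i\in S}(\tilde\pi_i-\bar\pi_i)\mid O]\big)^2}{\prod_{i\in S}\bar\pi_i(1-\bar\pi_i)},
$$

where $S$ runs over sets of remaining indices.

Given $O$, the pairs $(T_i,Z_i)$ are independent, and $P(T_i=1\mid O)\le C\delta$ for the remaining indices. The product with $\pi_i$ in place of $\tilde\pi_i$ has mean zero. Both products are bounded in absolute value by $\prod_{i\in S}C(T_i+\delta)$. They agree outside the event $N_S$ that some $i\in S$ has another index within distance $2h$ which is marked or belongs to $S$. This event does not depend on the marks in $S$. The conditional expectation in the numerator is therefore at most $(C\delta)^{|S|}P(N_S\mid O)$ in absolute value.

Averaged over $O$ and the design, $P(N_S)\le C|S|(|S|+n\delta)h^d$. The expected $\chi^2$-distance is thus at most

$$
Cn\delta h^d\sum_{k\ge1}k^2\frac{(Cn\delta^2)^k}{k!}=O\big(n^{1/2-d/(2s)}\big),
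$$

which tends to zero because $s<d$. □
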